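\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Crp}{\mathcal{C}_{\mathrm{rp}}}
\newcommand{\Cfour}{\mathcal{C}_{4}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Transition Points of Reflection-Positive Quantum Systems\\
from Tori of Side $O(\eps^{-1/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much periodic boundaries help when a zero-temperature
first-order transition point is estimated from copies of equilibrium
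states. The unknown quantum interaction is bounded, translation
invariant, nearest neighbour and reflection positive. A known field
couples to an order parameter with a known minimum jump. We assume
neither a spectral gap nor closeness to a classical model.

The underlying result is a finite-size theorem. In any dimension, the
ground energy per site of a reflection-positive torus of even side
$L\ge4$ lies below its thermodynamic limit by at most $4g/L^2$, where
$g$ measures the two-site terms. The order $L^{-2}$ is optimal. In three
dimensions, ground states or Gibbs states with $\beta\ge C/\eps$ then
locate the transition within $\eps$ using sides $O(\eps^{-1/2})$,
$O(\log^2(1/\eps))$ copies and $O(\eps^{-3/2})$ spins in total. With a
surface field, Cai and Li showed that sides of order $\eps^{-1}$ and
order $\eps^{-3}$ spins are needed. Our size and spin bounds are optimal
for four levels per site. In that case, sides below $1/(10\sqrt\eps)$
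require $\exp(\Theta(\beta))$ copies, even with collective measurements.

The finite-size theorem follows from a bound on all eigenvalues of a
spatial transfer operator. We bound them at real times and continue the
bound to low temperatures by subharmonicity. The learning lower bound
hides a phase behind the Casimir energy of critical Ising chains.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A cube of side $L$ has a fraction of order $1/L$ of its sites on the
surface, and this can displace a first-order transition by the same
order~\cite{BK95}. Cai and Li~\cite{CaiLi} turned the effect into a
sharp statistical statement. In the presence of a surface field,
locating a transition within $\eps$ from ground states requires cubes
of side $\Theta(\eps^{-1})$ and a total of $\Theta(\eps^{-3})$ spins.
They ask what happens with periodic
boundaries~\cite[Section~9]{CaiLi}.

Removing the surface does not improve the usual estimate. Cutting a
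large system into blocks gives an energy error $O(1/L)$ per site for
every boundary condition. A torus also has two sources of error of its
own. Its period may be incompatible with the preferred order, which
raises the energy. Quantum fluctuations that wind around it may lower
the energy, which is the Casimir effect. Reflection positivity excludes
the first on even tori. We prove that the second is $O(L^{-2})$ for
every nearest-neighbour interaction, and deduce the optimal learning
rates in the reflection-positive case.

\subsection{The learning problem}
We use the access model of~\cite{CaiLi}, with tori in place of cubes.
The interaction is unknown. A field $\phi\in[0,1]$ multiplies a known
one-site observable, whose ground-state density jumps across a known
interval at an unknown point $\theta$. The learner names a field and a
side length and is given a fresh equilibrium state of that torus, at a
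known inverse temperature $\beta\le\infty$. It may adapt its requests
and measure all stored states together. The resources are the number of
copies, the largest side and the total number of spins.

We require the interaction to be reflection positive
(Definition~\ref{def:rp}). This condition covers the Ising and Potts
models in a transverse field and every classical interaction symmetric
in the two ends of a bond. After a local change of basis it also covers
the quantum XY model and the Heisenberg antiferromagnet. The
ferromagnets behind the $\eps^{-3}$ lower bound of~\cite{CaiLi} satisfy
it, so it does not help when their surface field is present.

\subsection{Results and their significance}
Let $e_L$ be the ground energy per site of the torus of side $L$, and
let $e$ be its limit. For a reflection-positive interaction in any
dimension, Theorem~\ref{thm:finite-size} gives
\begin{equation}\label{eq:intro-energy}
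 0\le e-e_L\le\frac{2g}{\pi}\log\sec\frac{\pi}{L}\le\frac{4g}{L^2},
 \qquad L=4,6,8,\ldots
\end{equation}
Here $g$ is the total strength of the two-site terms, defined in
Section~\ref{subsec:interactions}. Given $g$, the bound is independent
of the on-site term and of the local dimension. It applies at critical
points and at phase coexistence. Only the first inequality uses
reflection positivity. Critical Ising chains have
$e-e_L\ge\pi g/(6L^2)$, so the bound is asymptotically sharp within a
factor of six.

In three dimensions, \eqref{eq:intro-energy} gives a learner that uses
sides $O(\eps^{-1/2})$ and $O(\eps^{-3/2})$ spins, for any fixed local
dimension and $\beta\ge C/\eps$. For a class with four levels per site
we prove matching lower bounds. Let $\mathsf N^*_\beta(\eps;R)$ be the
minimax expected number of copies when sides are at most $R$, and let
$\mathsf V^*_\beta(\eps)$ be the minimax expected number of spins. For
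$\eps\le1/400$ and $512/\eps\le\beta\le\infty$,
Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro-learning}
\begin{gathered}
 \mathsf N^*_\beta\Bigl(\eps;\frac{1}{10\sqrt\eps}\Bigr)
   =\exp(\Theta(\beta)),\qquad
 \mathsf N^*_\beta\Bigl(\eps;\frac{C}{\sqrt\eps}\Bigr)
   =O\Bigl(\log^2\frac1\eps\Bigr),\\
 \mathsf V^*_\beta(\eps)=\Theta(\eps^{-3/2}).
\end{gathered}
\end{equation}
Thus the exponential separation found by Cai and Li persists on
reflection-positive tori, but it occurs at the square root of their
size threshold. The optimal spin count is the square root of theirs.

The remaining cost is of quantum origin. All lower bounds
in~\cite{CaiLi} come from diagonal interactions. On a torus, diagonal
reflection-positive models need only $O(\log^2(1/\eps))$ spins in the
same temperature range (Corollary~\ref{cor:diagonal}).

\subsection{Technical overview}
\paragraph{Counting eigenvalues.}
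Treat each layer of the torus as one site of a ring. The partition
function is $\sum_j\lambda_j(\beta)^L$, where the $\lambda_j$ are the
eigenvalues of a spatial transfer operator. The largest modulus
determines the bulk free energy. A ring can therefore lie below the
bulk energy only if exponentially many eigenvalues, as a function of
$\beta$, contribute to this sum.

\paragraph{Continuation from real time.}
At an imaginary inverse temperature $it$, the on-site evolution is
unitary. A Hilbert--Schmidt estimate then allows only about
$\exp(2g|t|)$ large eigenvalues. The logarithm of the product of the
$j$ largest moduli is subharmonic in the inverse temperature. Seen from
$\beta$, the times $|t|\le\beta\tan(\pi/s)$ have harmonic measure
$2/s$. The Poisson formula gives a decay $j^{-1/s}$ of
$|\lambda_j(\beta)|$, at the price of an energy error $O(g/s^2)$. The
$L$th powers are summable when $s<L$, which gives the upper bound in
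\eqref{eq:intro-energy}.

\paragraph{A phase hidden by Casimir energy.}
Our hard instances have two candidates for the high-field phase. One
consists of critical Ising chains. The other is a product state whose
bulk energy is lower by order $\eps$ in one of the two instances. On a
torus the chains gain order $L^{-2}$ per site, so the product phase
stays invisible up to $L$ of order $\eps^{-1/2}$.

\subsection{Related work}
The closest work is~\cite{CaiLi}. We take from it the estimation
problem, the search by overlapping intervals, the conversion of energy
errors into order-parameter errors, and the counting of excited sectors
by edge boundaries. We also use its version of the hybrid argument of
Bennett, Bernstein, Brassard and Vazirani~\cite{BBBV}. Bausch, Cubitt,
Lucia, Perez-Garcia and Wolf~\cite{Bausch} construct phases that appear
only above a threshold size, using open boundaries.

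Borgs and Koteck\'y~\cite{BK90} give a detailed finite-size theory on
tori for classical models with a convergent contour expansion. Borgs,
Koteck\'y and Ueltschi~\cite{BKU} extend the expansion to small quantum
perturbations. For general interactions, the published bounds known to
us have order $1/L$. They include Anderson's bound~\cite{Anderson},
block tiling~\cite{AharonovIrani,CaiLi}, and the rate for marginal
relaxations in Fawzi, Fawzi and Scalet~\cite{FFS}. Kull, Schuch, Dive
and Navascu\'es~\cite{Kull} observe an inverse-square rate numerically
for such relaxations of critical chains.

Conformal field theory predicts $e-e_L\sim\pi cv/(6L^2)$ for a critical
chain with central charge $c$ and velocity $v$~\cite{BCN,Affleck}. Our
eigenvalue estimate is a lattice analogue of Cardy's count of
states~\cite{Cardy}, with no assumption of conformal invariance. The
idea that low-temperature bond dimensions can grow more slowly than
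$\exp(O(\beta))$ appears in Kuwahara, Alhambra and Anshu~\cite{KAA},
who use polynomial approximation as in~\cite{AKLV}.

Spatial transfer matrices for quantum chains go back to
Suzuki~\cite{Suzuki}. We rely on Vesentini's theorem on the spectral
radius~\cite{Vesentini}. Its use here resembles the subharmonic method
for Lyapunov exponents~\cite{Herman,CraigSimon}. The sign in
\eqref{eq:intro-energy} is a standard consequence of reflection
positivity~\cite{DLS,FILS}, and we include a proof.

\section{The Estimation Problem on a Torus}
\label{sec:problem}
We first fix the interactions, and then the transition and the queries.

\subsection{Periodic interactions}
\label{subsec:interactions}
Let $\Lambda_L=(\mathbb Z/L\mathbb Z)^D$ with $L\ge2$ and unit vectors
$\mathbf n_1,\ldots,\mathbf n_D$. Each site carries $\mathbb C^q$, where
$q\ge2$. An interaction consists of Hermitian operators $h_0$ on
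$\mathbb C^q$ and $h_1,\ldots,h_D$ on $\mathbb C^q\otimes\mathbb C^q$.
It defines
\begin{equation}\label{eq:hamiltonian}
 K_L=\sum_{x\in\Lambda_L}(h_0)_x
   +\sum_{i=1}^D\sum_{x\in\Lambda_L}(h_i)_{x,x+\mathbf n_i}.
\end{equation}
A bond is a pair $(x,i)$, so neighbours are joined by two bonds when
$L=2$. Put
\[
 e_L=L^{-D}\lambda_{\min}(K_L),\qquad
 f_{\beta,L}=-\frac{1}{\beta L^D}\log\tr\exp(-\beta K_L),
\]
and $f_{\infty,L}=e_L$. The limits as $L\to\infty$ are written $e$ and
$f_\beta$. They equal the usual limits with free boundaries, since the
two Hamiltonians differ in $DL^{D-1}$ bonds. Comparing the trace with
its largest term gives
\begin{equation}\label{eq:entropy}
 e_L-\frac{\log q}{\beta}\le f_{\beta,L}\le e_L.
\end{equation}

A two-site operator $h$ has \emph{strength at most $g$} if it is a
finite sum
\begin{equation}\label{eq:strength}
 h=\sum_\mu g_\mu X_\mu\otimes Y_\mu,\qquad
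 g_\mu>0,\quad \sum_\mu g_\mu\le g,\quad
 \|X_\mu\|,\|Y_\mu\|\le1.
\end{equation}
The factors need not be Hermitian. Expanding the first factor in matrix
units shows that the strength is at most $q^2\|h\|$. An interaction has
strength at most $g$ if $h_1,\ldots,h_D$ have strength bounds with sum
$g$.

\begin{definition}[Reflection positivity]\label{def:rp}
An interaction is \emph{reflection positive} if, in the standard basis,
at least one of the following holds.
\begin{enumerate}
\item[(i)] The matrix $h_0$ is real, and
$h_i=c_iI-\sum_\mu X_{i\mu}\otimes X_{i\mu}$ for each $i\ge1$, with a
real number $c_i$ and finitely many real matrices $X_{i\mu}$.
\item[(ii)] The matrix $h_0$ is real with nonpositive off-diagonal
entries. Each $h_i$ with $i\ge1$ is diagonal and invariant under
exchange of its two sites.
\end{enumerate}
\end{definition}
These are the usual sufficient conditions for positivity under
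reflections through bonds and through sites. For example, rotating one
sublattice turns the Heisenberg antiferromagnet into
$-S^x\otimes S^x-S^z\otimes S^z-(iS^y)\otimes(iS^y)$, which has
form~(i)~\cite{DLS}.

\subsection{The transition}
For the learning problem take $D=3$. The public parameters are $q$, an
operator $0\le P\le I$ on $\mathbb C^q$, a norm bound $J$, and numbers
$0\le a<b\le1$. Put $d=b-a$. An instance $u$ is an interaction whose
terms have norm at most $J$. At field $\phi\in[0,1]$ its Hamiltonian is
\[
 H_{u,L}(\phi)=K_{u,L}-\phi\sum_xP_x .
\]
Its limiting energy $e_u(\phi)$ is concave and one-Lipschitz. We assume
that there is a point $\theta_u\in[1/4,3/4]$ with
\begin{equation}\label{eq:promise}
 \frac{e_u(\phi)-e_u(\phi')}{\phi'-\phi}\quad
 \begin{cases}
  \le a,&0\le\phi<\phi'\le\theta_u,\\
  \ge b,&\theta_u\le\phi<\phi'\le1.
 \end{cases}
\end{equation}
So the order parameter $-e_u'$ jumps across $(a,b)$ at $\theta_u$.
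Condition \eqref{eq:promise} follows from the promise
in~\cite{CaiLi}, and it does not refer to a boundary condition. Our
hard instances satisfy both versions.

\begin{definition}[Model classes]\label{def:classes}
The class $\Crp$ contains the instances that satisfy
\eqref{eq:promise} and for which $(h_0-\phi P,h_1,h_2,h_3)$ is
reflection positive for all $\phi\in[0,1]$. We write $\Cfour$ for this
class when $q=4$, $P=\operatorname{diag}(0,1,1,1)$, $J=1$, $a=1/4$ and
$b=3/4$.
\end{definition}

\subsection{Queries and costs}
A query is a dyadic field $\phi$ and a side $L\ge2$, of either parity.
The answer is an independent copy of
$\rho^\beta_{u,L}(\phi)\propto\exp(-\beta H_{u,L}(\phi))$. For
$\beta=\infty$ it is the limit of these states, which is the normalized
ground-space projector. Queries are classical and may depend on earlier
outcomes. Between queries the learner may apply any quantum instrument
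to everything it has stored.

A learner is \emph{correct} on a class if, for every instance, it stops
almost surely and its output is within $\eps$ of $\theta_u$ with
probability at least $9/10$. Let $N$ be its number of queries and
$V=\sum_{t\le N}L_t^3$ its number of spins. Over learners correct on
$\Cfour$, define
\[
 \mathsf V^*_\beta(\eps)=\inf\,\sup_{u\in\Cfour}\E_u[V],\qquad
 \mathsf N^*_\beta(\eps;R)
   =\inf_{\text{all sides}\,\le R}\ \sup_{u\in\Cfour}\E_u[N].
\]
An empty infimum is infinite.

\section{Torus Size and Sample Complexity}
\label{sec:main}
The first theorem locates the size threshold and gives the optimal spin
count.

\begin{theorem}[Size, copies and spins]\label{thm:main}
There is an absolute constant $C$ such that the following hold on
$\Cfour$, for $0<\eps\le1/400$ and $512/\eps\le\beta\le\infty$.
\begin{enumerate}
\item Some correct learner uses single-site measurements, sides at most
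$C\eps^{-1/2}$, at most $C\log^2(1/\eps)$ copies and at most
$C\eps^{-3/2}$ spins.
\item For $R=\lfloor1/(10\sqrt\eps)\rfloor$,
\[
 \tfrac25\exp(\beta/16)\le\mathsf N^*_\beta(\eps;R)\le\exp(C\beta).
\]
At $\beta=\infty$, no learner with this cap is correct.
\item $\eps^{-3/2}/2500\le\mathsf V^*_\beta(\eps)\le C\eps^{-3/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $64\log4<512$, Theorem~\ref{thm:learner} gives part~1 and the
upper bound in part~3. Proposition~\ref{prop:tomography} gives the upper
bound in part~2, because $R\ge2$ and $\beta\eps\ge1$. The lower bounds
are proved in Theorem~\ref{thm:lower}.
\end{proof}

The learner rests on the next theorem, which involves no field and no
phase promise. For real $s>2$ put
\begin{equation}\label{eq:omega}
 \omega(s)=\frac2\pi\log\sec\frac\pi s .
\end{equation}
The function $\alpha^{-2}\log\sec\alpha$ increases on $(0,\pi/2)$,
since its Taylor coefficients are nonnegative. At $\pi/3$ it equals
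$9\log2/\pi^2<2/\pi$. Hence $\omega(s)\le4/s^2$ for $s\ge3$. Also
$\omega(s)\sim\pi/s^2$ as $s\to\infty$.

\begin{theorem}[Energy of a torus]\label{thm:finite-size}
Consider an interaction of strength at most $g$, with any $D\ge1$ and
$q\ge2$.
\begin{enumerate}
\item For every $L\ge3$, we have $e-e_L\le g\,\omega(L)\le4g/L^2$.
\item For $0<\beta<\infty$ and real $s$ with $3\le s\le L/2$,
\[
 f_\beta-f_{\beta,L}
 \le\frac1L\left(\frac{4g}{s}+\frac{D(s+1)\log q}{\beta}\right).
\]
\item If the interaction is reflection positive and $L$ is even, then
$e_L\le e$ and $f_{\beta,L}\le f_\beta$.
\item In each dimension there is a reflection-positive interaction with
$q=2$ and $g=1$ for which $e-e_L\ge\pi/(6L^2)$ for all $L\ge2$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:transfer} and~\ref{sec:energy} contain the proof. For
fixed $g,D,q$, $L\ge6$ and $\beta\ge1$, the choice
$s=\min\{L/2,3\sqrt\beta\}$ makes the bound in part~2 of order
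$L^{-2}+L^{-1}\beta^{-1/2}$. Part~1 also restricts critical behaviour.
If a chain satisfies $e-e_L\sim\pi cv/(6L^2)$ along a sequence of
lengths, then $cv\le6g$.

Part~3 needs some hypothesis. Take three classical states, and charge
unit energy to each bond in one direction unless the state increases by
one modulo three. Then $e_L=e+1/L$ whenever $3\nmid L$.

\section{Eigenvalues of a Transfer Operator}
\label{sec:transfer}
This section concerns a chain. Its sites have finite dimension $Q\ge2$,
its on-site term $v$ is any Hermitian matrix, and its Hermitian bond
term $h$ has the form \eqref{eq:strength}. Later a site will be a whole
layer of the torus.

For $n\ge2$, let $H_n$ be the Hamiltonian of the ring of $n$ sites. Put
\[
 E_n=\lambda_{\min}(H_n),\qquad Z_n(z)=\tr\exp(-zH_n),\qquad
 F_n=-\beta^{-1}\log Z_n(\beta).
\]
Two rings are joined into one by deleting two bonds and adding two
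bonds. Thus $|E_{m+n}-E_m-E_n|\le4g$, and likewise for $F_n$. By
Fekete's lemma, $\bar e=\lim E_n/n$ and $\bar f=\lim F_n/n$ exist, and
\begin{equation}\label{eq:fekete}
 |E_n/n-\bar e|\le4g/n,\qquad |F_n/n-\bar f|\le4g/n .
\end{equation}

We use three standard results.
\begin{itemize}
\item \emph{Weyl and Lidskii}~\cite[Chapters~1 and~3]{Simon}. Let $T$ be
Hilbert--Schmidt, with nonzero eigenvalues $\lambda_j$ repeated by
algebraic multiplicity. Then $\sum_j|\lambda_j|^2\le\|T\|_2^2$, and
$\tr T^n=\sum_j\lambda_j^n$ for $n\ge2$. The nonzero eigenvalues of the
exterior power $\wedge^jT$ are the products of $j$ of these eigenvalues
with distinct indices.
\item \emph{Vesentini}~\cite{Vesentini},
\cite[Theorem~6.4.2]{Ransford}. The logarithm of the spectral radius of
a holomorphic Banach-algebra-valued function is subharmonic, where the
constant $-\infty$ is allowed.
\item \emph{Phragm\'en--Lindel\"of}~\cite[Section~2.3]{Ransford}. A
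subharmonic function on a half-plane is nonpositive if it is bounded
above and has nonpositive upper limit at every finite boundary point.
\end{itemize}

\subsection{Histories of a bond}
A \emph{history} is a list $\xi=((t_1,\mu_1),\ldots,(t_k,\mu_k))$ with
$0<t_1<\cdots<t_k<1$. Its length is $|\xi|=k\ge0$. Let $\nu$ be the
measure given by $g_{\mu_1}\cdots g_{\mu_k}\,dt_1\cdots dt_k$ on each
choice of labels, with mass one on the empty history. Then
\begin{equation}\label{eq:history-mass}
 \int r^{|\xi|}\,d\nu(\xi)\le\sum_{k\ge0}\frac{(gr)^k}{k!}=\exp(gr),
 \qquad r\ge0.
\end{equation}

Almost every pair $(\xi,\xi')$ has no time in common. For such a pair,
list all its times as $t_1<\cdots<t_m$. Set $O_l=Y_\mu$ if $(t_l,\mu)$
belongs to $\xi$, and $O_l=X_\mu$ if it belongs to $\xi'$. With
$U(t)=\exp(-ztv)$, define
\[
 k_z(\xi,\xi')=\tr\bigl[U(t_1)O_1U(t_2-t_1)O_2\cdots O_mU(1-t_m)\bigr].
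\]
This is an entire function of $z$, and
\begin{equation}\label{eq:kernel-bound}
 |k_z(\xi,\xi')|\le Q\exp(|\re z|\,\|v\|).
\end{equation}
Let $T(z)$ be the integral operator on $L^2(\nu)$ with kernel
$k_z(\xi,\xi')(-z)^{|\xi'|}$. By \eqref{eq:history-mass} and
\eqref{eq:kernel-bound}, on each bounded set of $z$ these kernels have
a common square-integrable majorant. Hence $T(z)$ is an entire function
with values in the Hilbert--Schmidt operators. List its nonzero
eigenvalues $\lambda_1(z),\lambda_2(z),\ldots$ by decreasing modulus and
with algebraic multiplicity. Append zeros if the list is finite.

\begin{lemma}[Trace formula and two bounds]\label{lem:transfer}
The eigenvalues satisfy
\begin{align}
 \sum_j\lambda_j(z)^n&=Z_n(z) &&(n\ge2,\ z\in\mathbb C),
   \label{eq:trace}\\
 |\lambda_1(z)|=\limsup_n|Z_n(z)|^{1/n}&\le Q\exp(-\bar e\re z)
   &&(\re z\ge0),\label{eq:radius}\\
 \sum_j|\lambda_j(it)|^2&\le Q^2\exp(2g|t|) &&(t\in\mathbb R).
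   \label{eq:real-time}
\end{align}
\end{lemma}
\begin{proof}
Expand $\exp(-zH_n)$ in the Dyson series about $\sum_xv_x$. Its $m$th
term is $(-z)^m$ times an integral over $0<t_1<\cdots<t_m<1$, with the
sum of the bond terms inserted at each time. Choose a bond and a label
$\mu$ for each insertion. This amounts to choosing a history $\xi_x$ for
every bond $(x,x+1)$. For fixed histories the trace factorizes over
sites. Site $x$ receives the operators $Y_\mu$ from $\xi_{x-1}$ and the
operators $X_\mu$ from $\xi_x$. Therefore
\begin{equation}\label{eq:cyclic}
 Z_n(z)=\int\prod_{x\in\mathbb Z/n\mathbb Z}
    k_z(\xi_{x-1},\xi_x)(-z)^{|\xi_x|}\,d\nu(\xi_x).
\end{equation}
The integral converges absolutely by \eqref{eq:history-mass} and
\eqref{eq:kernel-bound}. It equals $\tr T(z)^n$, which proves
\eqref{eq:trace}.

For small $y$ it follows that
\begin{equation}\label{eq:generating}
 \sum_{n\ge2}Z_n(z)y^n
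   =\sum_j\frac{\lambda_j(z)^2y^2}{1-\lambda_j(z)y}.
\end{equation}
The right side is meromorphic in the plane. A nonzero eigenvalue
$\lambda$ of multiplicity $m$ gives a pole at $1/\lambda$ with residue
$-m/\lambda$, and there are no other poles. The radius of convergence is
thus $1/|\lambda_1(z)|$. This proves the equality in
\eqref{eq:radius}. The inequality follows from
$|Z_n(z)|\le Q^n\exp(-E_n\re z)$.

For the last bound take $z=it$ and choose $w$ with $w^2=-z$. Let
$\widetilde T$ have kernel $w^{|\xi|}k_z(\xi,\xi')w^{|\xi'|}$. Since
$\re z=0$,
\[
 \|\widetilde T\|_2^2
 \le Q^2\Bigl(\int|t|^{|\xi|}\,d\nu(\xi)\Bigr)^2\le Q^2\exp(2g|t|).
\]
For each $n\ge2$, the trace of $\widetilde T^n$ is again
\eqref{eq:cyclic}. The poles and residues of \eqref{eq:generating} show
that $\widetilde T$ and $T(it)$ have the same nonzero eigenvalues, with
the same multiplicities. Weyl's inequality for $\widetilde T$ gives
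\eqref{eq:real-time}.
\end{proof}

\subsection{From real time to low temperature}
The bound \eqref{eq:radius} contains the exact bulk energy but gives no
decay in $j$. The bound \eqref{eq:real-time} gives decay, but only on
the imaginary axis. We interpolate between them.

\begin{theorem}[Decay of the eigenvalues]\label{thm:decay}
For every $0<\beta<\infty$, real $s>2$ and integer $j\ge1$,
\begin{equation}\label{eq:decay}
 |\lambda_j(\beta)|
 \le Q\exp\bigl(-\beta\bar e+\beta g\,\omega(s)\bigr)\,j^{-1/s}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $j$ and put
\[
 \Phi(z)=\frac1j\log|\lambda_1(z)\cdots\lambda_j(z)|
          +\bar e\re z-\log Q .
\]
The modulus of the product is the spectral radius of $\wedge^jT(z)$,
which is an entire operator-valued function. By Vesentini's theorem,
$\Phi$ is subharmonic on $\mathbb C$. In particular it is upper
semicontinuous. By \eqref{eq:radius}, $\Phi\le0$ on the closed right
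half-plane. The arithmetic--geometric mean inequality and
\eqref{eq:real-time} give
\[
 |\lambda_1(it)\cdots\lambda_j(it)|^{2/j}\le Q^2\exp(2g|t|)/j .
\]
Consequently
\[
 \Phi(it)\le\psi(t):=\min\{0,\ g|t|-\tfrac12\log j\}.
\]

The function $\psi$ is even, bounded and continuous. Its Poisson
integral over the imaginary axis is bounded and harmonic in the right
half-plane, with boundary values $\psi$. Apply the
Phragm\'en--Lindel\"of principle to $\Phi$ minus this integral.
Substituting $t=\beta\tan\alpha$, we obtain
\[
 \Phi(\beta)\le\frac1\pi\int_{-\infty}^{\infty}
    \frac{\beta\,\psi(t)}{\beta^2+t^2}\,dt
 =\frac2\pi\int_0^{\pi/2}\psi(\beta\tan\alpha)\,d\alpha .
\]
Use $\psi\le0$ for $\alpha>\pi/s$, and the other term of the minimum
for $\alpha\le\pi/s$. This gives
\[
 \Phi(\beta)\le\frac2\pi\int_0^{\pi/s}
    \bigl(g\beta\tan\alpha-\tfrac12\log j\bigr)\,d\alpha
 =\beta g\,\omega(s)-\frac{\log j}{s}.
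\]
Finally, $|\lambda_j(\beta)|$ is at most the geometric mean of the
first $j$ moduli.
\end{proof}

\section{Finite-Size Energy Bounds}
\label{sec:energy}
We prove both sides of the estimate for a ring, and then apply them in
one lattice direction at a time.

\subsection{The Casimir energy of a ring}
\begin{proposition}\label{prop:ring}
For the chain of Section~\ref{sec:transfer} and $L\ge3$,
\begin{equation}\label{eq:ring-ground}
 \bar e-E_L/L\le g\,\omega(L).
\end{equation}
For $0<\beta<\infty$ and $3\le s\le L/2$,
\begin{equation}\label{eq:ring-free}
 \bar f-F_L/L\le\frac1L\left(\frac{4g}{s}
           +\frac{(s+1)\log Q}{\beta}\right).
\end{equation}
\end{proposition}
\begin{proof}
Take $2<s<L$. By \eqref{eq:trace} and Theorem~\ref{thm:decay},
\[
 \exp(-\beta E_L)\le Z_L(\beta)
 \le Q^L\exp\bigl(-\beta L\bar e+\beta Lg\,\omega(s)\bigr)
       \sum_{j\ge1}j^{-L/s}.
\]
The sum is finite and independent of $\beta$. Take logarithms, divide by
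$\beta L$ and let $\beta\to\infty$. This gives
$\bar e-E_L/L\le g\,\omega(s)$. Letting $s$ increase to $L$ proves
\eqref{eq:ring-ground}.

Now fix $\beta$ and $3\le s\le L/2$. By \eqref{eq:radius},
$|\lambda_1(\beta)|=\exp(-\beta\bar f)\ge\exp(-\beta\bar e)$. Put
$j_0=Q^s\exp(4g\beta/s)$. Since $\omega(s)\le4/s^2$,
Theorem~\ref{thm:decay} gives
\[
 |\lambda_j(\beta)|\le\exp(-\beta\bar f)\min\{1,(j_0/j)^{1/s}\}.
\]
As $L/s\ge2$, it follows that
\[
 Z_L(\beta)\exp(\beta L\bar f)
 \le\sum_{j\ge1}\min\{1,(j_0/j)^2\}
 \le\int_0^\infty\min\{1,(j_0/y)^2\}\,dy=2j_0 .
\]
Taking logarithms and using $Q\ge2$ proves \eqref{eq:ring-free}.
\end{proof}

\subsection{The sign of the correction}
\begin{lemma}\label{lem:sign}
If the chain interaction $(v,h)$ is reflection positive, then
$Z_{nL}(\beta)\le Z_L(\beta)^n$ for all $0<\beta<\infty$, even $L\ge2$
and $n\ge1$.
\end{lemma}
\begin{proof}
For an integer $M$ put $\tau=\beta/M$. We construct real matrices $S_M$,
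independent of the ring length, with
\begin{equation}\label{eq:trotter}
 Z_m(\beta)=\lim_{M\to\infty}\tr(S_MS_M^{\mathsf T})^{m/2}
 \qquad\text{for even }m .
\end{equation}
The lemma then follows from $\tr A^n\le(\tr A)^n$ for positive
semidefinite $A$.

In case (i), the scalar in $h$ multiplies both sides of the claimed
inequality by the same factor, so we omit it. Then
$I-\tau h=\sum_\mu A_\mu\otimes A_\mu$, where the real matrices $A_\mu$
are $I$ and the $\sqrt\tau X_\mu$. By the Lie product formula,
\[
 Z_m(\beta)=\lim_{M\to\infty}\tr\Bigl[\prod_x\exp(-\tau v_x)
   \prod_{x\text{ even}}(I-\tau h_{x,x+1})
   \prod_{x\text{ odd}}(I-\tau h_{x,x+1})\Bigr]^M .
\]
Expand the product, assigning a word of $M$ labels to each bond. Every
site lies on one even bond and one odd bond. If their words are
$\boldsymbol\mu$ and $\boldsymbol\mu'$, the site contributes
\[
 S_M(\boldsymbol\mu,\boldsymbol\mu')
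   =\tr\prod_{k=1}^M\bigl(\exp(-\tau v)A_{\mu_k}A_{\mu'_k}\bigr).
\]
Summing over all words gives \eqref{eq:trotter}.

In case (ii), the entries of $\exp(-\tau v)$ are nonnegative. For a
cyclic word $\boldsymbol\sigma$ of $M$ basis states, put
$w(\boldsymbol\sigma)=\prod_k
\langle\sigma_k|\exp(-\tau v)|\sigma_{k+1}\rangle\ge0$, and define
\[
 S_M(\boldsymbol\sigma,\boldsymbol\sigma')
 =\sqrt{w(\boldsymbol\sigma)w(\boldsymbol\sigma')}\,
  \exp\Bigl(-\tau\sum_k
   \langle\sigma_k\sigma'_k|h|\sigma_k\sigma'_k\rangle\Bigr).
\]
The product formula for the on-site and bond parts gives
$Z_m(\beta)=\lim_M\tr S_M^m$. The matrix $S_M$ is real and symmetric,
so \eqref{eq:trotter} holds.
\end{proof}

\subsection{The critical Ising chain}
Consider the qubit Hamiltonian
$-\sum_k\sigma^z_k\sigma^z_{k+1}-\sum_k\sigma^x_k$. Let $\mathcal I_n$
be its ground energy on a ring of $n\ge2$ sites, and let
$\mathcal I^{\rm o}_n$ be its ground energy on an open chain of $n\ge1$
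sites. The free-fermion solution~\cite{Pfeuty,BurkhardtGuim} gives
\begin{equation}\label{eq:ising-exact}
 \mathcal I_n=-2\sum_{k=0}^{n-1}\sin\frac{(2k+1)\pi}{2n}
             =-\frac{2}{\sin(\pi/2n)} .
\end{equation}

\begin{lemma}\label{lem:ising}
We have $\mathcal I_n/n\to-4/\pi$, and
\[
 \mathcal I_n\le-\frac{4n}{\pi}-\frac{\pi}{6n},\qquad
 -\frac{4n}{\pi}\le\mathcal I^{\rm o}_n\le-\frac{4n}{\pi}+1 .
\]
\end{lemma}
\begin{proof}
The limit and the first bound follow from \eqref{eq:ising-exact} and
$1/\sin y\ge1/y+y/6$ on $(0,\pi)$. Deleting one bond gives the upper
bound on $\mathcal I^{\rm o}_n$ for $n\ge2$. For $n=1$ it holds because
$\mathcal I^{\rm o}_1=-1$. The normalized ground-space projector of the
open chain is invariant under the global spin flip, so every $\sigma^z$
has mean zero in it. Placing $k$ copies around a ring shows that
$\mathcal I_{kn}\le k\,\mathcal I^{\rm o}_n$. Divide by $k$ and let
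$k\to\infty$.
\end{proof}

\subsection{Higher dimensions}
\begin{proof}[Proof of Theorem~\ref{thm:finite-size}]
Let $h_i$ have strength at most $g_i$, with $\sum_ig_i=g$. Write
$e(L_1,\ldots,L_D)$ for the ground energy per site of a rectangular
torus. Fix all sides except the $i$th, and let $w$ be their product.
The layers perpendicular to direction $i$ form a chain with $Q=q^w$.
Its on-site term is the Hamiltonian of one layer, and its bond term has
strength at most $wg_i$.

Apply \eqref{eq:fekete} and \eqref{eq:ring-ground} to this chain and
divide by $w$. For every $n\ge2$,
\[
 e(\ldots,n,\ldots)\le e(\ldots,L,\ldots)+g_i\,\omega(L)+4g_i/n ,
\]
where only the $i$th side changes. The error does not depend on the
other sides. Changing the sides one after another gives
$e_n\le e_L+g\,\omega(L)+4g/n$. Letting $n\to\infty$ proves part~1.
Part~2 follows in the same way from \eqref{eq:ring-free}, since
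$\log Q=w\log q$.

The chain of layers inherits reflection positivity. In case (i), the
layer Hamiltonian is real and the bond between layers is a sum of terms
of the required form. In case (ii), the bonds inside a layer change
only diagonal entries, and the bond between layers is diagonal and
symmetric. By Lemma~\ref{lem:sign}, replacing an even side $L$ by $nL$
cannot lower the free energy per site. Thus $f_{\beta,L}\le f_{\beta,nL}$,
and $\beta\to\infty$ gives $e_L\le e_{nL}$. Letting $n\to\infty$ proves
part~3.

For part~4 take $h_0=-\sigma^x$, $h_1=-\sigma^z\otimes\sigma^z$ and
$h_i=0$ for $i\ge2$, and apply Lemma~\ref{lem:ising}.
\end{proof}

\section{Estimation from Small Tori}
\label{sec:upper}
We now insert Theorem~\ref{thm:finite-size} into the comparison method
of~\cite[Sections~3.1 and~5.1]{CaiLi}. Throughout this section put
$g=3q^2J$, which bounds the strength of every instance.

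\subsection{Single-site measurements}
Write $m^\beta_{u,L}(\phi)=\tr(\rho^\beta_{u,L}(\phi)P_x)$. By
translation invariance it does not depend on $x$.

\begin{lemma}[Order parameter on an even torus]\label{lem:order}
Let $u\in\Crp$, let $L\ge4$ be even, and put
$\eta=4g/L^2+\log q/\beta$. For $\gamma>0$ and $\phi\in[0,1]$,
\[
 m^\beta_{u,L}(\phi)\quad
 \begin{cases}
  \le a+\eta/\gamma,&\phi\le\theta_u-\gamma,\\
  \ge b-\eta/\gamma,&\phi\ge\theta_u+\gamma .
 \end{cases}
\]
\end{lemma}
\begin{proof}
Let $F(\phi)$ be the free energy per site of $H_{u,L}(\phi)$, and put
$m=m^\beta_{u,L}(\phi)$. Parts~1 and~3 of
Theorem~\ref{thm:finite-size}, together with \eqref{eq:entropy}, give
$e_u-\eta\le F\le e_u$ on $[0,1]$. Using the equilibrium state at
$\phi$ as a trial state at $\phi'$ gives
$F(\phi')\le F(\phi)-(\phi'-\phi)m$. This also holds at $\beta=\infty$.
If $\phi\le\theta_u-\gamma$, then \eqref{eq:promise} yields
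\[
 \gamma m\le F(\phi)-F(\phi+\gamma)
 \le e_u(\phi)-e_u(\phi+\gamma)+\eta\le a\gamma+\eta .
\]
If $\phi\ge\theta_u+\gamma$, the same argument gives
$\gamma m\ge F(\phi-\gamma)-F(\phi)\ge b\gamma-\eta$.
\end{proof}

In particular, the ground-state order parameter of such a torus crosses
$(a+b)/2$ within distance $8g/(dL^2)$ of $\theta_u$.

\begin{theorem}[Learning on tori]\label{thm:learner}
Fix the public parameters of $\Crp$. For $0<\eps\le1/16$ and
$32\log q/(d\eps)\le\beta\le\infty$, there is a correct learner that
uses sides $O(\eps^{-1/2})$, $O(\log^2(1/\eps))$ copies and
$O(\eps^{-3/2})$ spins. It measures one site of each copy. The constants
do not depend on $\beta$.
\end{theorem}
\begin{proof}
The learner keeps an interval, initially $[1/4,3/4]$. In round $k$ the
interval has width $w_k=\frac12(5/8)^k$ and midpoint $\phi_k$. Put
$\gamma_k=w_k/8$. The rounds are $k=0,\ldots,K-1$, where $K$ is the
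least integer with $w_K\le2\eps$. Thus
\begin{equation}\label{eq:margins}
 \gamma_k>\frac\eps4\Bigl(\frac85\Bigr)^{K-1-k},\qquad 0\le k<K.
\end{equation}

Let $L_k$ be the least even integer that is at least
$\max\{4,\sqrt{32g/(d\gamma_k)}\}$. Request
$n_k=\lceil8d^{-2}(K-k+2)\rceil$ copies at $(\phi_k,L_k)$, and measure
$\{P,I-P\}$ on one site of each. If the frequency of the outcome $P$ is
at least $(a+b)/2$, move the right endpoint to $\phi_k+\gamma_k$.
Otherwise move the left endpoint to $\phi_k-\gamma_k$. After the last
round, output the midpoint.

In Lemma~\ref{lem:order}, each of the two terms of $\eta$ is at most
$d\gamma_k/8$. A round can discard $\theta_u$ only if
$|\phi_k-\theta_u|>\gamma_k$. In that case the mean is on the correct
side of $(a+b)/2$ by at least $d/4$. Conditionally on earlier rounds,
Hoeffding's inequality bounds the probability of the wrong move by
$\exp(-n_kd^2/8)\le\exp(-(K-k+2))$. These bounds sum to less than
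$1/10$. If no round discards $\theta_u$, the output has error at most
$\eps$.

There are $O(K^2)=O(\log^2(1/\eps))$ copies. By \eqref{eq:margins},
$L_k=O(\eps^{-1/2}(5/8)^{(K-k)/2})$. Hence
\[
 \sum_kn_kL_k^3
 =O\Bigl(\eps^{-3/2}\sum_{l\ge1}(l+2)(5/8)^{3l/2}\Bigr)
 =O(\eps^{-3/2}).\qedhere
\]
\end{proof}

\begin{corollary}[Diagonal interactions]\label{cor:diagonal}
Under the assumptions of Theorem~\ref{thm:learner}, suppose that $P$ and
all the local terms are diagonal. Then $O(\log^2(1/\eps))$ copies of
side two suffice.
\end{corollary}
\begin{proof}
Repeat an optimal configuration of $\Lambda_2$ periodically. On every
even torus it has energy $e_2$ per site, so $e\le e_2$. Part~3 of
Theorem~\ref{thm:finite-size} gives equality, at every field. The proof
of Lemma~\ref{lem:order} therefore applies to $L=2$ with
$\eta=\log q/\beta$. Run the same learner with $L_k=2$.
\end{proof}

\subsection{Eight-site Gibbs states}
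The next bound shows that the exponential cost below the size threshold
has the right order. It adapts the logarithmic inversion
of~\cite[Section~6]{CaiLi}. We claim no bound on its running time.

\begin{proposition}\label{prop:tomography}
For $1\le\beta<\infty$ and $0<\eps\le1/16$, some learner correct on
$\Cfour$ uses $O(\exp(128\beta)(\beta\eps)^{-2})$ copies of side two.
\end{proposition}
\begin{proof}
Put $\rho_u=\rho^\beta_{u,2}(0)$. Since $\|K_{u,2}\|\le32$, we have
$\rho_u\ge\mu I$ with $\mu=4^{-8}\exp(-64\beta)$. Suppose that
$\|\rho_u-\rho_{u'}\|\le2t$. The formula
\[
 \log\rho_u-\log\rho_{u'}
 =\int_0^\infty(\rho_{u'}+y)^{-1}(\rho_u-\rho_{u'})(\rho_u+y)^{-1}\,dy
\]
bounds the difference of the logarithms by $2t/\mu$. Hence the traceless
parts of $K_{u,2}$ and $K_{u',2}$ differ in norm by at most
$\delta=4t/(\beta\mu)$.

On every torus we can write
$K_L=L^3cI+\sum_xw_x+\sum_{x,i}(G_i)_{x,x+\mathbf n_i}$, with $c,w,G_i$
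independent of $L$. Here $w$ is traceless, and both partial traces of
$G_i$ vanish. Definition~\ref{def:rp} makes $G_i$ symmetric in its two
sites. The normalized partial traces of the traceless part of $K_2$,
onto one site and onto a neighbouring pair, are therefore $w$ and
$2G_i+w\otimes I+I\otimes w$. Normalized partial traces contract the
operator norm. So the two instances differ by at most $\delta$ in $w$
and by at most $3\delta/2$ in each $G_i$.

It follows that $e_u-e_{u'}$ stays within $6\delta$ of a constant on
$[0,1]$. Between the two transition points it changes by at least
$|\theta_u-\theta_{u'}|/2$. Thus $|\theta_u-\theta_{u'}|\le24\delta$.

Take $t=\beta\mu\eps/200$, so that $24\delta<\eps/2$. Estimating each
matrix entry from $O(t^{-2})$ copies gives a matrix within $t$ of
$\rho_u$ with probability at least $9/10$. For each of the finitely many
possible estimates, fix an instance $u'\in\Cfour$ whose state is within
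$t$ of it, if there is one. Output a rational number in $[1/4,3/4]$
within $\eps/2$ of $\theta_{u'}$, and output $1/2$ if there is no such
instance.
\end{proof}

\subsection{Computation from the local terms}
For reflection-positive instances, the running time $q^{O(\eps^{-3})}$
of~\cite[Corollary~8.1]{CaiLi} also improves.

\begin{corollary}\label{cor:computation}
Fix rational public parameters. Given the rational local terms of
$u\in\Crp$, a deterministic algorithm finds $\theta_u$ within $\eps$ in
time $q^{O(\eps^{-3/2})}$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
The function $\Gamma(\phi)=e_u(\phi)+(a+b)\phi/2$ is one-Lipschitz. By
\eqref{eq:promise},
$\Gamma(\phi)\le\Gamma(\theta_u)-d|\phi-\theta_u|/2$. Choose an even
$L=O(\eps^{-1/2})$ with $L\ge4$ and $4g/L^2\le d\eps/16$. On a grid of
mesh at most $d\eps/8$, compute the ground energy per site of
$H_{u,L}(\phi)$ within $d\eps/16$. Each computation is polynomial in
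$q^{L^3}$ and the input length. This gives $\Gamma$ on the grid within
$d\eps/8$. At a grid point with the largest computed value,
$\Gamma\ge\Gamma(\theta_u)-3d\eps/8$. That point is within $\eps$ of
$\theta_u$.
\end{proof}

\section{A Critical Ising Construction}
\label{sec:lower}
We give two instances of $\Cfour$ with separated transition points.
Their states are exponentially close at every field, on every torus
below the size threshold.

\subsection{The two instances}
Call the four levels $A,B_0,B_1,C$, so that $P=I-|A\rangle\langle A|$.
Let $\sigma^x$ and $\sigma^z$ act as Pauli matrices on the span of
$B_0,B_1$, and as zero on $A$ and $C$. Put $\Xi=I-2|C\rangle\langle C|$
and $W=\frac12(I-\Xi\otimes\Xi)$. Thus $W$ projects onto the pairs with
exactly one site in level $C$. For $0\le r\le1/4$, define
\begin{equation}\label{eq:hard}
 h_0=\tfrac12P-\tfrac18\sigma^x-r|C\rangle\langle C|,\qquad
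 h_1=W-\tfrac18\sigma^z\otimes\sigma^z,\qquad h_2=h_3=W .
\end{equation}
The Hamiltonian preserves the type $A$, $B$ or $C$ of every site. A
\emph{line} will mean one of the $L^2$ cycles in direction~1. Put
$r_*=1/(2\pi)$. By Lemma~\ref{lem:ising}, the Ising terms in
\eqref{eq:hard} have bulk energy $-r_*$ per site of type $B$.

\begin{lemma}\label{lem:instances}
The interaction \eqref{eq:hard} belongs to $\Cfour$. Its transition
point is $\theta_r=1/2-\max\{r,r_*\}$, and its limiting energy is
$\min\{0,\theta_r-\phi\}$.
\end{lemma}
\begin{proof}
The interaction has form (i) of Definition~\ref{def:rp} at every field.
Its terms have norm at most one, because $\sigma^z\otimes\sigma^z$
vanishes on the range of $W$. The three sectors in which all sites have
the same type have limiting energies $0$, $1/2-\phi-r_*$ and
$1/2-\phi-r$. This proves the upper bound on the limiting energy.

For the lower bound, drop the nonnegative terms $W$ and fix the types
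of all sites. By Lemma~\ref{lem:ising}, a maximal proper arc of $n$
sites of type $B$ in a line has Ising energy at least $-r_*n$. A whole
line of type $B$ has Ising energy at least $-r_*L-1/8$. Hence the energy
per site is at least $\min\{0,\theta_r-\phi\}-1/(8L)$. Finally,
$\theta_r\in[1/4,1/2]$, and the order parameter jumps there from zero
to one.
\end{proof}

Let $0<\eps\le1/400$ and $R=\lfloor1/(10\sqrt\eps)\rfloor$. Our two
instances have $r_0=0$ and a rational $r_1\in(r_*+2\eps,r_*+3\eps]$.
Then $r_1<1/4$, and the transition points are more than $2\eps$ apart.

\subsection{The weight of the hidden phase}
\begin{lemma}\label{lem:close}
Let $3\log(1/\eps)\le\beta\le\infty$. For every field and every
$2\le L\le R$, the states of the two instances have trace distance at
most $p_\beta=2\exp(-\beta/16)$.
\end{lemma}
\begin{proof}
It suffices to treat finite $\beta$ and then take a limit. Fix
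$r\in\{r_0,r_1\}$. For $S\subseteq\Lambda_L$, let $\mathcal Z_r(S)$ be
the partition function of the sector in which $S$ is the set of sites
in level $C$. Let $\partial S$ be the set of bonds with exactly one end
in $S$. The terms $W$ contribute the energy $|\partial S|$, and the
other terms act within lines. Therefore
\[
 \mathcal Z_r(S)=\exp(-\beta|\partial S|)
       \prod_{\text{lines }\ell}\zeta_r(S\cap\ell),
\]
where $\zeta_r(U)$ is the partition function of one line, without the
terms $W$, whose set of $C$ sites is $U$. The quantities
$\zeta(\varnothing)$ and $\mathcal Z(\varnothing)$ do not depend on $r$.
Since $L^2\le1/(100\eps)$, every such $U$ satisfies
\begin{equation}\label{eq:line-gain}
 (r-r_*)|U|\le3\eps L\le\frac{1}{32L}.
\end{equation}

Suppose first that $U$ is the whole line. Bound $\zeta(\varnothing)$
below by the weight of the Ising ground state on a line of type $B$. By
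Lemma~\ref{lem:ising}, that state has energy at most
$L(1/2-\phi-r_*)-1/(16L)$. Using \eqref{eq:line-gain}, we obtain
\begin{equation}\label{eq:full-line}
 \frac{\zeta_r(U)}{\zeta(\varnothing)}
 \le\exp\Bigl(\beta(r-r_*)L-\frac{\beta}{16L}\Bigr)
 \le\exp\Bigl(-\frac{\beta}{32L}\Bigr).
\end{equation}

Suppose next that $U$ is a proper subset made of $k\ge1$ maximal arcs.
The Ising bonds that touch $U$ vanish. Hence
$\zeta_r(U)=\zeta'\exp(-\beta|U|(1/2-\phi-r))$, where $\zeta'$ is the
partition function of the complementary open arcs with no site in level
$C$. In the Hamiltonian defining $\zeta(\varnothing)$, delete the $2k$
Ising bonds between $U$ and its complement. Their total norm is at most
$k/4$. Then keep only the Ising ground state on each arc of $U$.
Lemma~\ref{lem:ising} gives
\[
 \zeta(\varnothing)
 \ge\zeta'\exp\bigl(-\beta|U|(1/2-\phi-r_*)-3\beta k/8\bigr).
\]
Together with \eqref{eq:line-gain}, this shows that
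$\zeta_r(U)/\zeta(\varnothing)\le\exp(\beta k/2)$. Such a line contains
$2k$ bonds of $\partial S$. If $n(S)$ counts the lines contained in $S$,
we conclude that
\begin{equation}\label{eq:sector}
 \frac{\mathcal Z_r(S)}{\mathcal Z(\varnothing)}
 \le\exp\Bigl(-\frac{3\beta}{4}|\partial S|
              -\frac{\beta\,n(S)}{32L}\Bigr).
\end{equation}

For $S=\Lambda_L$ the right side is $\exp(-\beta L/32)\le\exp(-\beta/16)$.
Every other nonempty $S$ has a nonempty boundary. The torus is
connected, so this boundary determines $S$ up to complementation. Put
$y=\exp(-3\beta/4)$. Our assumptions give
$12L^3\le\eps^{-3/2}\le\exp(\beta/2)$, and in particular $3L^3y\le1$.
There are $3L^3$ bonds, so the ratios \eqref{eq:sector} for these sets
sum to at most
\[
 2\bigl[(1+y)^{3L^3}-1\bigr]\le12L^3y\le\exp(-\beta/4).
\]
Thus level $C$ occurs with probability at most $p_\beta$ under either
instance.

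Both Gibbs states are block diagonal in $S$, and their normalized blocks
at $S=\varnothing$ are the same state $\sigma$. Both therefore dominate
$(1-p_\beta)\sigma$, which bounds their trace distance by $p_\beta$.
\end{proof}

\subsection{Adaptive learners}
We restate the hybrid argument in the form used
in~\cite[proof of Lemma~5.3]{CaiLi}.

\begin{lemma}\label{lem:hybrid}
Let two instances have transition points more than $2\eps$ apart, and
let $\Delta(\phi,L)$ be the trace distance between their answers to the
query $(\phi,L)$. A learner correct on both satisfies, under either one,
\[
 \E\sum_{t=1}^N\Delta(\phi_t,L_t)\ge\frac45 .
\]
\end{lemma}
\begin{proof}
Let a learner that has stopped stay idle. Write $\Sigma_i^t$ for the
joint state of its classical record and quantum memory after $t$ rounds
under instance $i$. Round $t$ is a channel $\mathcal R_i^t$, which
depends on $i$ only through the state appended for the classical query.
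Contractivity and the triangle inequality give
\[
 \tfrac12\|\Sigma_0^t-\Sigma_1^t\|_1
 \le\tfrac12\|\Sigma_0^{t-1}-\Sigma_1^{t-1}\|_1
   +\tfrac12\|(\mathcal R_0^t-\mathcal R_1^t)(\Sigma_0^{t-1})\|_1 .
\]
Conditioning on the query bounds the last term by
$\E_0[\mathbf 1_{\{N\ge t\}}\Delta(\phi_t,L_t)]$. Sum over $t$. Since
the learner stops almost surely under both instances, the total
variation distance between its output laws is at most
$\E_0\sum_{t\le N}\Delta(\phi_t,L_t)$. The two success intervals are
disjoint, so this distance is at least $4/5$. The instances may be
interchanged.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\eps\le1/400$ and $R=\lfloor1/(10\sqrt\eps)\rfloor$, and consider
learners correct on $\Cfour$.
\begin{enumerate}
\item If $3\log(1/\eps)\le\beta<\infty$, a learner with sides at most
$R$ has $\E[N]\ge\frac25\exp(\beta/16)$ on each of the two instances
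above. At $\beta=\infty$ there is no such learner.
\item If $512/\eps\le\beta\le\infty$, every learner has
$\E[V]\ge\eps^{-3/2}/2500$ on each of them.
\end{enumerate}
\end{theorem}
\begin{proof}
Under the cap, Lemma~\ref{lem:close} gives $\Delta\le p_\beta$ for every
query, with $p_\infty=0$. Part~1 follows from Lemma~\ref{lem:hybrid}.

In part~2 we have
$p_\beta\le2\exp(-32/\eps)\le\eps^{3/2}\le(R+1)^{-3}$. Hence
$\Delta(\phi,L)\le L^3/(R+1)^3$ for $L\le R$. The same inequality is
trivial for $L>R$. Lemma~\ref{lem:hybrid} now gives
$\E[V]\ge\frac45(R+1)^3$, and $R+1>1/(10\sqrt\eps)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
For reflection-positive interactions, the Casimir energy is the only
finite-size error in the ground energy of an even torus. It is at most
$4g/L^2$ per site, and critical chains attain that order. The two facts
together place the size threshold at $\eps^{-1/2}$ and the optimal spin
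count at $\eps^{-3/2}$, for ground states and for Gibbs states with
$\beta\ge512/\eps$.

This answers the question of~\cite{CaiLi} on periodic boundaries within
the reflection-positive class, with one qualification. Our learner works
in every local dimension, including the three levels used there, but
our matching lower bound uses four levels. We do not know whether two
or three levels allow a smaller cost.

We have not determined the cost without reflection positivity. In that
case Theorem~\ref{thm:finite-size} controls only one sign of the error,
and the learner would need the further hypothesis $e_L\le e+O(L^{-2})$
on the tori it requests. Two questions concern the finite-size theorem
itself. The best asymptotic constant in $e-e_L\le Cg/L^2$ lies between
$\pi/6$ and $\pi$. At positive temperature, we do not know whether the
term $L^{-1}\beta^{-1/2}$ can be reduced for reflection-positive
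interactions.

\end{document}
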